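\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}[prop]{Corollary}
\newtheorem{defi}[prop]{Definition}
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\numberwithin{equation}{section}

\newcommand{\AC}{\mathbb{A}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\XX}{\mathbb{X}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Ca}{\mathcal{C}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\Ga}{\mathcal{G}}
\newcommand{\Ha}{\mathcal{H}}
\newcommand{\Ra}{\mathcal{R}}
\newcommand{\Za}{\mathcal{Z}}
\newcommand{\gap}{\operatorname{gap}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\Var}{\operatorname{Var}}
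\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{A mean free time law for continuous time particle Gibbs samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The continuous time particle Gibbs sampler of Arnaudon and Del Moral converges at a geometric rate $O(t/N)$, where $t\geq1$ is the time horizon and $N$ the number of particles. We study how far this can be improved by samplers that run the same conditional particle system and may exchange ancestries wherever particles collide. The reference process is any time homogeneous Feller process with a two-sided Doeblin condition, and the potential is bounded. The lower bounds also require a non degenerate initial law and a potential whose mean stays away from zero.

The answer is governed by the mean free time $\tau_N$ of one particle among $N$ independent ones. The $\LL_2$ rate of the original sampler has exact order $1\wedge (t/N)$. We construct a sampler, which uses no transition density, whose $\LL_2$ rate has exact order $1\wedge((t\wedge\tau_N)/N)$. Conversely, every sampler of the above class, reversible or not, has spectral gap $O(N/\tau_N+e^{-ct/N})$. Under a second moment condition on meeting probabilities, the number of particles that is necessary and sufficient for a constant gap in this class has order $t\wedge\sqrt{\tau_2}$. For the diffusively scaled random walk on a discrete torus of side $L$ and dimension $d\geq3$, this is $t\wedge L^{d/2-1}$.\\

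\emph{Keywords} : Feynman-Kac formulae, particle Gibbs samplers, backward sampling, genealogical trees, meeting times, spectral gap.\\

\emph{Mathematics Subject Classification} : 60K35, 60J22, 65C05, 47D08.
\end{abstract}

\section{Introduction}

A Feynman-Kac measure is the law of a Markov path penalized by a potential. Smoothing distributions, laws of killed processes conditioned on survival and imaginary time path integrals are all of this form~\cite{d-2004,dm-2000}. The particle Gibbs sampler of Andrieu, Doucet and Holenstein~\cite{adh} targets such a measure by running a genetic system of $N$ particles, one of which is frozen on the current path, and extracting a new path from it.

For stable discrete time models, it is enough to take $N$ proportional to the horizon~\cite{alv,dkp,ldm}. Backward sampling~\cite{whiteley,ljs,chopin-singh} redraws the ancestors instead of following them. It works with a number of particles independent of the horizon when the one step densities and the potentials are bounded above and below~\cite{lsv,klsv}.

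Arnaudon and Del Moral~\cite{adm} built the particle Gibbs sampler in continuous time. They proved that it contracts the total variation distance by a factor $C(t\vee1)/N$ per iteration. With $N$ proportional to $t$, an iteration has a cost quadratic in $t$. There are no one step densities in continuous time, so the theory of backward sampling does not say whether this can be avoided.

Some freedom does remain: two particles that occupy the same point at the same time can exchange their pasts. In this article we determine what can be gained from these exchanges. The horizon $t$ in the bound of~\cite{adm} can be replaced, in the $\LL_2$ sense, by the minimum of $t$ and the mean free time of a particle (theorem~\ref{theo-1}). With many fewer particles than this minimum, no way of exchanging ancestries gives a sampler that mixes quickly (theorem~\ref{theo-2}). Under a further regularity condition, the two results match below the threshold as well, for long horizons (theorem~\ref{theo-3}).

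\subsection{Statement of the main results}\label{sec-main}

Let $X$ be a time homogeneous c\`adl\`ag Markov process on a Polish space $S$, with initial law $\eta_0$. We assume that its semigroup $P_s$ is Feller, in the sense that it preserves bounded continuous functions. Let $V_s(x)$ be a Borel function with values in $[0,v]$, for some $v>0$. Throughout, $t\geq1$ and $N\geq2$. The Feynman-Kac measure on the space $D_t(S)$ of c\`adl\`ag paths on $[0,t]$ is
$$
\QQ_t(F):=\mathsf z_t^{-1}\,\EE\big(F(X)\,Z_{0,t}(X)\big)\quad\mbox{with}\quad Z_{a,b}(x):=\exp\Big[-\int_a^bV_s(x_s)\,ds\Big],
$$
where $\mathsf z_t$ is the normalizing constant.

The \emph{particle system} $(\xi^i_s)_{i\in[N]}$, with $[N]:=\{1,\dots,N\}$, starts from $N$ independent samples of $\eta_0$. The particles move as independent copies of $X$. In addition, for each $i\neq j$ a \emph{selection} $(i,j)$ occurs at rate $V_s(\xi^i_s)/N$, at which the \emph{victim} $i$ jumps to the position of the \emph{parent} $j$.

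In the \emph{frozen system} of~\cite{adm} associated with $x\in D_t(S)$, particle $1$ follows $x$ and is never a victim. The selections $(i,1)$ have the doubled rate $2V_s(\xi_s^i)/N$. Everything else is unchanged.

\begin{defi}
An itinerary is a right continuous step function $s\mapsto j_s\in[N]$ such that, at every time $s>0$, the label $j_{s-}$ is not the victim of a selection and $\xi_s^{j_{s-}}=\xi_s^{j_s}$. The path $s\mapsto\xi_s^{j_s}$ is called a rewired line.

A rewiring sampler is a $\QQ_t$-invariant Markov transition on $D_t(S)$ which, from the state $x$, runs the frozen system and returns one of its rewired lines. The choice of the line may depend in any way on the realization and on the model.
\end{defi}

The \emph{ancestral itinerary} of a particle is obtained by going backward in time and changing label only from a victim to its parent. The sampler $\KK_t$ of~\cite{adm} returns the ancestral line of a uniformly chosen particle at time $t$.

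Our sampler uses finitely many of the collisions. We call \emph{windows} the intervals $[2k+1,2k+2)$, with $k\geq0$ an integer and $2k+2\leq t$. In each window and for each label $i$, consider the first time $T^i$ of the window, if there is one, at which particle $i$ has the same position as another particle. The space-time point $(T^i,\xi^i_{T^i})$ is called a \emph{recorded collision}.

\begin{defi}
A backward itinerary is drawn backward in time like an ancestral itinerary, with one difference. On reaching a recorded collision, it first takes a label chosen uniformly among all the particles present at that point, its own included. The collision sampler $\KK^\flat_t$ runs the frozen system and returns the line of a backward itinerary started from a uniform label at time $t$.
\end{defi}

We work under the mixing condition of~\cite{adm}. With a suitable unit of time, it says that $X$ has an invariant probability measure $\mu$ and that, for some $\rho\in(0,1/2]$,
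$$
(H_0)\qquad \rho\,\mu\leq P_1(x,\cdot)\leq\rho^{-1}\mu\qquad\mbox{for all } x\in S.
$$
The lower bounds also use the non degeneracy condition
$$
(H_-)\qquad \rho\,\mu\leq\eta_0\leq\rho^{-1}\mu,\qquad \inf_s\mu(V_s)\geq\rho,\qquad \rho\leq\mu(A)\leq1-\rho\ \mbox{ for some Borel set } A.
$$
The potential is allowed to vanish on part of the space. The letters $c,C$ denote positive constants that \emph{depend only on $(\rho,v)$}, and $a\asymp b$ means $cb\leq a\leq Cb$.

Let $X^1,X^2,\dots$ be independent copies of $X$ with initial law $\mu$. The \emph{mean free time} is
$$
\tau_N:=1/\theta_N\in[1,\infty]\quad\mbox{with}\quad\theta_N:=\PP\big(X^1_s=X^j_s\mbox{ for some }s\in[0,1)\mbox{ and some }2\leq j\leq N\big).
$$
For a $\QQ_t$-invariant transition $K$ we set
$$
\lambda(K):=\sup_F\Vert KF\Vert_{\LL_2(\QQ_t)}\quad\mbox{and}\quad\gap(K):=\inf_F\QQ_t\big(F\,(F-KF)\big),
$$
where $F$ ranges over the functions with $\QQ_t(F)=0$ and $\QQ_t(F^2)=1$. When $K$ is reversible and positive semidefinite, $\gap(K)=1-\lambda(K)$.

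\begin{theo}[Mean free time law]\label{theo-1}
The transition $\KK_t^\flat$ is $\QQ_t$-reversible and positive semidefinite, and $\lambda(\KK^\flat_t)\leq\lambda(\KK_t)$. Under $(H_0)$ we have
\begin{equation}\label{main-upper}
\lambda(\KK_t^\flat)\leq C\,\frac{t\wedge\tau_N}{N}.
\end{equation}
Under $(H_0)$ and $(H_-)$ we have
\begin{equation}\label{main-two-sided}
\lambda(\KK_t^\flat)\asymp1\wedge\frac{t\wedge\tau_N}{N}\qquad\mbox{and}\qquad\lambda(\KK_t)\asymp1\wedge\frac tN.
\end{equation}
\end{theo}

The first assertion is proved in section~\ref{sec-exchange}, the upper bounds in section~\ref{sec-upper} and the lower bounds in section~\ref{sec-exact}. The second main result applies to all rules at once.

\begin{theo}[Obstruction for every rewiring rule]\label{theo-2}
Assume $(H_0)$ and $(H_-)$. There is $c>0$ such that the following holds with
$$
\varepsilon:=N/\tau_N+e^{-ct/N}.
$$
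If $x$ has law $\QQ_t$, then with probability at least $1-C\varepsilon$ every itinerary of the frozen system on $[0,t]$ starts from the frozen particle. Consequently, there is a probability measure $\nu\leq C\,\QQ_t$ such that every rewiring sampler $K$ satisfies
$$
\gap(K)\leq C\varepsilon\qquad\mbox{and}\qquad\Vert\nu K^k-\QQ_t\Vert_{\rm tv}\geq1/2-Ck\varepsilon\quad\mbox{for all }k\geq1.
$$
\end{theo}

We prove this in section~\ref{sec-fixation}. Since $x\mapsto x_0$ is continuous on the Skorokhod space, the conclusion also covers samplers that return a limit of rewired lines.

For the last result, let $h(x):=\PP(X^2_s=x_s\mbox{ for some }s\in[0,1))$, so that $\EE(h(X^1))=\theta_2$. We ask that collisions are not concentrated on exceptional paths:
$$
(H_c)\qquad\theta_2>0\quad\mbox{and}\quad\EE\big(h(X^1)^2\big)\leq\rho^{-1}\theta_2^2.
$$

\begin{theo}[Square root of the meeting time]\label{theo-3}
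Assume $(H_0)$ and $(H_c)$. Then $\tau_N\asymp1+\tau_2/N$, and there is $N_0=N_0(\rho,v)$ such that
\begin{equation}\label{main-gap}
\gap(\KK_t^\flat)\geq c\,\big(1\wedge (N^2/\tau_2)\big)\qquad\mbox{for all }N\geq N_0\mbox{ and }t\geq1.
\end{equation}
\end{theo}

The proof is given in section~\ref{sec-rare}. Combining the three theorems gives the following.

\begin{cor}\label{cor-main}
Assume $(H_0)$ and $(H_-)$. Let $g(t,N)$ be the supremum of $\gap(K)$ over the rewiring samplers, and let $N_\star(t)$ be the least $N$ with $g(t,N)\geq1/2$. Then $N_\star$ is bounded if and only if $\theta_2>0$. If $\theta_2=0$, then $N_\star(t)\asymp t$. If $(H_c)$ holds, then
$$
N_\star(t)\asymp t\wedge\sqrt{\tau_2}\qquad\mbox{and}\qquad\inf_{t\geq1}g(t,N)\asymp1\wedge(N^2/\tau_2)\quad\mbox{for }N\geq N_0.
$$
\end{cor}

\subsection{Illustrations and comments}

\subsubsection{Some classes of reference processes}

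In these examples we assume $(H_-)$ whenever a lower bound is stated.

\emph{Random walks.} For a symmetric random walk with generator $\mathcal L$ on a finite abelian group, condition $(H_c)$ holds and
\begin{equation}\label{trace}
\tau_2\asymp\Tr\,(1-\mathcal L)^{-1}.
\end{equation}
This is checked in the appendix. Consider the walk on $(\ZZ/L\ZZ)^d$, $L\geq3$, that jumps to each neighbor at rate $L^2$. The eigenvalue of $-\mathcal L$ with frequency $k\in(-L/2,L/2]^d$ lies between $16|k|^2$ and $4\pi^2|k|^2$. Hence $(H_0)$ holds with $\rho=2^{-d}$ for all $L$, and corollary~\ref{cor-main} gives, uniformly in $(t,L)$,
$$
N_\star(t)\asymp\begin{cases}1&\mbox{if }d=1,\\ t\wedge\sqrt{\log L}&\mbox{if }d=2,\\ t\wedge L^{d/2-1}&\mbox{if }d\geq3.\end{cases}
$$

\emph{Arbitrary finite state spaces.} The states with $\mu(x)\geq1/(2|S|)$ carry at least half of the mass. Collisions at time $0$ therefore give $\theta_N\geq c\,(1\wedge (N/|S|))$. Under $(H_0)$ alone we obtain
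$$
\lambda(\KK_t^\flat)\leq C\,\big(1/N+|S|/N^2\big),
$$
so that $C\sqrt{|S|}$ particles suffice for every horizon. This is nearly the worst case. The chain that is resampled uniformly at rate $\log|S|$ satisfies $(H_0)$ with $\rho=1/2$, and by (\ref{trace}) it has $N_\star(t)\asymp t\wedge\sqrt{|S|/\log|S|}$.

\emph{Stable processes.} Two independent isotropic $\alpha$-stable processes on the $d$-dimensional torus, $0<\alpha\leq2$, can meet exactly when their difference hits points, that is when $d=1$ and $\alpha>1$; see~\cite{bertoin}. In that case $\lambda(\KK^\flat_t)=O(1/N)$ uniformly in $t$. In all other cases $N_\star(t)\asymp t$, and no rewiring sampler improves on the linear number of particles in~\cite{adm}.

\subsubsection{Practical aspects and scope}

The collision sampler needs the simulated trajectories and at most $N$ records per window. It needs no transition density, jump rate or bridge. On a finite state space it can be simulated exactly. For diffusions it is an idealized algorithm, as is $\KK_t$.

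The lower bounds in (\ref{main-two-sided}) carry over to total variation. Suppose that $K$ is reversible and positive semidefinite, and that $\Vert\nu K^k-\QQ_t\Vert_{\rm tv}\leq\beta^k$ for all $\nu$ and $k$. For bounded, centered and normalized $F$, the spectral theorem gives $\QQ_t(FKF)^k\leq\QQ_t(FK^kF)\leq2\Vert F\Vert_\infty^2\beta^k$. Hence $\lambda(K)\leq\beta$. Under $(H_0)$ and $(H_-)$, the factor $t/N$ of~\cite{adm} is thus of the optimal order for $\KK_t$ when $t\leq N$.

Our upper bounds are operator norm bounds. If $\nu$ is the law of a uniformly chosen ancestral line of the particle system, then $\nu\leq e^{vt}\QQ_t$, and (\ref{main-upper}) gives
$$
\Vert\nu(\KK_t^\flat)^k-\QQ_t\Vert_{\rm tv}\leq e^{vt/2}\,\big(C\,(t\wedge\tau_N)/N\big)^k.
$$
We do not prove a total variation mixing time of order $\log t$. Nor do we claim that theorem~\ref{theo-2} is sharp below the threshold without $(H_c)$.

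\subsubsection{Comparisons with discrete time backward samplers}

Lee, Singh and Vihola~\cite{lsv} obtained a horizon-free asymptotic rate for backward sampling in discrete time. Karjalainen, Lee, Singh and Vihola~\cite{klsv} proved a logarithmic mixing time and the $\LL_2$ rate $O(\log^2N/\sqrt N)$. Both works assume two-sided bounds on the one step densities, and these bounds are lost as a time step tends to zero. When $\theta_2>0$, the rate (\ref{main-upper}) is $O(1/N)$ with no such assumption.

Karppinen, Singh and Vihola~\cite{ksv} observe informally that backward sampling degenerates under refined discretizations, except in cases such as jump processes or univariate crossing paths. Theorems~\ref{theo-1} and~\ref{theo-2} quantify the role of such crossings for a general reference process.

Bridge backward sampling~\cite{ksv} and the sampler of Miasojedow and Niemiro~\cite{mn} create transitions that no particle has made, and they need densities or jump rates to do so. Dau and Chopin~\cite{dau-chopin} obtain several ancestors without densities, in smoothing algorithms, by coupling the particle moves so that they meet. These methods are not rewiring samplers. Theorem~\ref{theo-2} shows that some such departure is necessary when $N\ll t\wedge\tau_N$. A better choice among the available ancestors, as in the Metropolized rules of~\cite{corenflos}, is not enough.

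Several ingredients of our proofs are borrowed. The duality formula is due to~\cite{adm}. Exchanging paths at a coincidence is the device of Karlin and McGregor~\cite{km}. The dissipation in section~\ref{sec-upper} is modeled on the averaging process of Aldous and Lanoue~\cite{al}. The weighted family sizes in section~\ref{sec-fixation} are a finite horizon version of the tilted empirical measure of Tough~\cite{tough}. That genealogies coalesce on the time scale $N$ is known from scaling limits~\cite{kjjs,tough}. Here we need a non asymptotic version, under the many-body measure, that survives the collisions.

\section{Some preliminary results}

\subsection{Basic notation}

A realization $\omega$ of the particle system consists of its $N$ trajectories and its list of selections. We write $\PP$ for its law and $\Fa_s$ for its filtration, with the usual augmentation. Independent copies of $X$ are jointly strong Markov, and so is the particle system, because the selection rates are bounded. By right continuity, the first meeting times $T^i$ are attained.

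We set $n:=\lfloor t/2\rfloor$, $t_k:=2k$ for $0\leq k\leq n$, and $t_{n+1}:=t$. None of these times lies in a window. We also set
$$
m(\xi_s):=\frac1N\sum_i\delta_{\xi^i_s},\qquad\Za_{a,b}:=\exp\Big[-\int_a^bm(\xi_s)(V_s)\,ds\Big],
$$
$$
H_s(x):=\EE(Z_{s,t}(X)\mid X_s=x),\qquad\Sigma_s:=\sum_iH_s(\xi_s^i),\qquad p^i_s:=H_s(\xi^i_s)/\Sigma_s.
$$
We call $p^i_s$ the \emph{weight} of particle $i$. By the strong Markov property, $Z_{0,s}(X)H_s(X_s)$ is the optional projection of $Z_{0,t}(X)$, so it is a c\`adl\`ag martingale.

Condition $(H_0)$ is assumed in all the estimates below. For $s\leq t-1$ it gives $e^{-v}\rho\,\mu(H_{s+1})\leq H_s\leq\rho^{-1}\mu(H_{s+1})$, and for $s>t-1$ we have $e^{-v}\leq H_s\leq1$. With $\kappa:=e^v\rho^{-2}$, it follows that for all $x,y\in S$
\begin{equation}\label{kappa}
H_s(x)\leq\kappa H_s(y),\qquad\frac1{\kappa N}\leq p_s^i\leq\frac\kappa N,\qquad H_b(x)\asymp H_a(y)\quad\mbox{if }0\leq b-a\leq4.
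\end{equation}

Finally, $\theta_N=\EE[1-(1-h(X^1))^{N-1}]$. This is concave in $N$ and vanishes at $N=1$. Also $1-(1-y)^r\geq\frac12(1\wedge ry)$ for $y\in[0,1]$. Therefore
\begin{equation}\label{theta}
\theta_r\geq\frac{r-1}{N-1}\,\theta_N\quad(1\leq r\leq N),\qquad\theta_N\leq\EE\big[1\wedge(N-1)h(X^1)\big]\leq2\theta_N.
\end{equation}

\subsection{Many-body measures}

Start the particle system at time $a$ from $z\in S^N$. Let $\XX^i$ be the pair formed by the label at time $a$ and the line on $[a,b]$ of the ancestral itinerary of particle $i$ at time $b$. For a bounded function $g$ of such pairs, set
$$
\Gamma(g):=\sum_j\EE\big(Z_{a,b}(X)\,g(j,X)\mid X_a=z_j\big).
$$

\begin{lem}\label{lem-moments}
We have $\EE\big(\Za_{a,b}\sum_ig(\XX^i)\big)=\Gamma(g)$. If $\Gamma(g)=0$, then
$$
\EE\Big[\Big(\Za_{a,b}\sum_ig(\XX^i)\Big)^2\Big]\leq(1+4v(b-a))\,\Gamma(g^2).
$$
\end{lem}

Estimates of this type are standard~\cite{dm-2000,cdgr}. A short proof is included in the appendix.

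The \emph{many-body measure} is $\pi:=\mathsf z_t^{-1}\Za_{0,t}\,\PP$. By lemma~\ref{lem-moments}, it is a probability measure with density process
\begin{equation}\label{density}
\frac{d\pi}{d\PP}\Big|_{\Fa_s}=\frac{\Za_{0,s}\,\Sigma_s}{N\,\mathsf z_t}.
\end{equation}
By (\ref{kappa}), every $\Fa_b$-measurable variable $\Phi\geq0$ satisfies
\begin{equation}\label{compare}
\EE_\pi(\Phi\mid\Fa_a)\asymp\EE(\Phi\mid\Fa_a)\quad\mbox{if }0\leq b-a\leq4,\qquad\quad\EE_\pi(\Phi)\asymp\EE(\Phi)\quad\mbox{if }b\leq4.
\end{equation}

\subsection{Poisson clocks and potential lines}

Under $\PP$ we use the following construction after a fixed time $a$. Each pair $(i,j)$ with $i\neq j$ has a Poisson clock of rate $v/N$. When it rings, the selection $(i,j)$ is accepted with probability $V_s(\xi^i_{s-})/v$. A label is \emph{isolated} during an interval if no clock involving it rings there. The clocks involving a given label have total rate at most $2v$.

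A \emph{potential line} with root $r$ starts from label $r$ at time $a$. At each ring of a clock $(i,j)$ such that $j$ is its current label, it either stays or moves to $i$. Given the clocks, the potential lines with root $r$ form a tree. We run $X$ along this tree from $\xi^r_a$, independently on different branches and on different trees. The particle system is read from these trees: when $(i,j)$ is accepted, particle $i$ follows the branch that splits off from the one followed by $j$.

Let $\ell_r$ be the number of potential lines with root $r$ on $[a,a+5]$, and let $\overline\ell:=N^{-1}\sum_r\ell_r\geq1$. The \emph{family} of $r$ at time $s\geq a$ is the set of particles whose ancestor at time $a$ is $r$. Up to time $a+5$ it has at most $\ell_r$ members, and each of them sits on a potential line with root $r$.

\begin{lem}\label{lem-lines}
We have $\EE(\ell_r^6)\leq C$. Let $\Ca_r$ be the event that, at some time in $[a+2,a+4]$, a member of the family of $r$ has the same position as a member of another family. Then
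$$
\PP(\Ca_r\mid\Fa_a,\mbox{\rm clocks})\leq C\,\theta_N\,\ell_r\,\overline\ell.
$$
If $a=0$ and $\eta_0\leq\rho^{-1}\mu$, the same bound holds for the interval $[0,2]$, conditionally on the clocks only.
\end{lem}

\begin{proof}
Suppose that there are currently $\ell$ potential lines with root $r$, of which $k_j$ have label $j$. A ring of $(i,j)$ increases $\ell^6$ by $(\ell+k_j)^6-\ell^6\leq63k_j\ell^5$. The drift of $\ell^6$ is thus at most $63v\ell^6$, which gives the moment bound.

Cover $[a+2,a+4]$ by three half open unit intervals. By $(H_0)$, on each of them the conditional law of a potential line is at most $\rho^{-1}$ times the stationary law. Given the path $x$ of one line with root $r$ on such an interval, the probability that it meets some line with another root is at most
$$
1\wedge\big(N\overline\ell\,\rho^{-1}h(x)\big)\leq2\rho^{-1}\,\overline\ell\,\big(1\wedge(N-1)h(x)\big).
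$$
Integrate in $x$, use (\ref{theta}), and sum over the $\ell_r$ lines and the three intervals. The last assertion is proved in the same way, using $\eta_0P_s\leq\rho^{-1}\mu$.
\end{proof}

\section{Duality and rewiring formulae}

\subsection{Exchanges of futures}\label{sec-exchange}

Let $s>0$, and let $\sigma$ be a permutation such that $\xi_s^{\sigma(i)}=\xi^i_s$ for all $i$. The \emph{exchange} $(s,\sigma)$ relabels by $\sigma$ the trajectories and the selections strictly after $s$. It preserves the occupation measures, and hence $\Za_{a,b}$. It maps itineraries bijectively to itineraries with the same initial label and the same line.

An exchange also preserves the set of recorded collisions. Those up to time $s$ are untouched, and later windows are merely relabeled. If $s$ lies in a window, every label moved by $\sigma$ has $T^i\leq s$ in that window. The other labels keep their trajectories and their first meeting times.

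We call a function of $\omega$ \emph{symmetric} if it is invariant under global relabelings and under the exchange of the victim and the parent at any selection time. Given $\omega$, let $\AC F$ and $\AC^\flat F$ be the mean values of $F$ on the line of the ancestral and of the backward itinerary, started from a uniform label at time $t$. Both are symmetric functions. We use the duality formula of~\cite{adm} in the following form.

\begin{prop}\label{prop-duality}
Let $\EE^{\rm fr}_x$ denote expectation for the frozen system. For bounded $F$ and bounded symmetric $\Phi$,
$$
\EE_\pi(\Phi\,\AC F)=\int\QQ_t(dx)\,F(x)\,\EE^{\rm fr}_x(\Phi).
$$
\end{prop}

For completeness, this is proved in the appendix.

\begin{lem}\label{lem-shuffle}
Start the particle system $\omega$ from any configuration at a time $a$ outside the windows. At each recorded collision, apply the exchange given by an independent uniform permutation of the particles present. Call the result $\omega'$.
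\begin{enumerate}
\item[(i)] $\omega'$ has the same law as $\omega$, and the same values of $\Za_{a,b}$ and $\AC^\flat$.
\item[(ii)] Given $\omega$, the initial label and the line of the ancestral itinerary in $\omega'$ have the same law as those of the backward itinerary in $\omega$, when both start from a uniform label at time $b$.
\end{enumerate}
\end{lem}

\begin{proof}
There are at most $nN$ recorded collisions. Their ordered times are stopping times, and they are unchanged by exchanges. We apply the exchanges from the latest time to the earliest. At each of these times, the conditional law of the future depends only on the current configuration, and it is invariant under the permutations that fix this configuration. So each step preserves the law of $\omega$.

At a recorded collision, a backward itinerary forgets by which of the particles present it arrived. Hence $\AC^\flat$ is unchanged. Finally, when an ancestral line of $\omega'$ reaches a recorded collision, it continues along the trajectory in $\omega$ of a uniformly chosen particle among those present. This is the rule that defines the backward itinerary.
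\end{proof}

Proposition~\ref{prop-duality} with $\Phi=\AC^\flat G$, followed by lemma~\ref{lem-shuffle}, gives
\begin{equation}\label{gibbs}
\QQ_t(F\,\KK_t^\flat G)=\EE_\pi(\AC F\;\AC^\flat G)=\EE_\pi(\AC^\flat F\;\AC^\flat G).
\end{equation}
Similarly $\QQ_t(F\,\KK_tG)=\EE_\pi(\AC F\,\AC G)$. Both transitions are therefore reversible and positive semidefinite, and
\begin{equation}\label{variational}
\lambda(\KK_t^\flat)=\sup_F\EE_\pi\big((\AC^\flat F)^2\big),\qquad\lambda(\KK_t)=\sup_F\EE_\pi\big((\AC F)^2\big),
\end{equation}
where $F$ is bounded, centered and normalized. The Cauchy-Schwarz inequality in (\ref{gibbs}) with $G=F$ yields $\lambda(\KK_t^\flat)\leq\lambda(\KK_t)$. This proves the first assertion of theorem~\ref{theo-1}.

\subsection{The selected line}\label{sec-selected}

From now on, $\pi$ is extended to carry the ancestral itinerary $I$ and the backward itinerary $J$ started from a uniform label at time $t$. Let $Y_s:=\xi_s^{J_s}$. Taking $G=1$ in (\ref{gibbs}) shows that $Y$ has law $\QQ_t$. We write $\BB^j_a$ for the law, given $\omega$, of the backward itinerary started from label $j$ at time $a$.

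\begin{lem}\label{lem-markov}
Let $a$ be a time outside the windows. Then $\pi(J_a=j\mid\Fa_a)=p_a^j$. Given $(\Fa_a,J_a)$, the itinerary $J_{[0,a]}$ has law $\BB_a^{J_a}$ and is independent of the restriction of $(\omega,J)$ to $[a,t]$. Under the same conditioning, $Y_{[a,t]}$ has the law of $X$ started from $Y_a$ and weighted by $Z_{a,t}/H_a(Y_a)$. The analogous statements hold for $I$ at every time $a$.
\end{lem}

\begin{proof}
The recorded collisions after $a$ depend only on the system after $a$. For bounded functions $\Phi_-$ and $\Phi_+$ of the restrictions of $(\omega,J)$ to $[0,a]$ and $[a,t]$, the Markov property gives
$$
\EE_\pi(\Phi_-\Phi_+)=\mathsf z_t^{-1}\,\EE\Big[\Za_{0,a}\sum_j\BB_a^j(\Phi_-)\;\EE\big(\Za_{a,t}\,\Phi_+1_{J_a=j}\mid\xi_a\big)\Big].
$$
When $\Phi_+=g(Y_{[a,t]})$, lemmas~\ref{lem-shuffle} and~\ref{lem-moments} show that the inner expectation equals $N^{-1}\EE(Z_{a,t}(X)g(X)\mid X_a=\xi^j_a)$. All the assertions on $J$ follow. For $I$, repeat the argument with no windows.
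\end{proof}

We will use one consequence twice. Give the particles at time $a$ bounded $\Fa_a$-measurable marks $G^i_a$, and let each victim inherit the mark of its parent. By lemma~\ref{lem-markov},
$$
M_s:=\sum_ip^i_sG^i_s=\EE_\pi\big(G_a^{I_a}\mid\Fa_s\big),\qquad s\geq a,
$$
is a c\`adl\`ag $\pi$-martingale. At a selection $(i,j)$, almost surely the only term of $\Sigma_s$ that jumps is that of the victim. So the density (\ref{density}) is multiplied by $1+p^j-p^i\in[1/\kappa,2]$. By Girsanov's theorem for point processes, the $\pi$-intensity of this selection and the corresponding jump of $M$ are
\begin{equation}\label{jump}
(1+p^j-p^i)\,\frac{V_s(\xi^i)}N\qquad\mbox{and}\qquad\Delta M=\frac{p^j(G^j-M)-p^i(G^i-M)}{1+p^j-p^i},
\end{equation}
where all quantities are evaluated just before the selection.

\section{Energy estimates}\label{sec-upper}

\subsection{A balance equation}

Fix a bounded $F$ with $\QQ_t(F)=0$ and $\QQ_t(F^2)=1$, and let $\Vert\cdot\Vert$ be the norm of $\LL_2(\pi)$. Each particle carries a prediction of $F(Y)$. The motion of the particles spreads these predictions apart, and collisions average them. The variance of $\AC^\flat F$ grows at $1/N$ times their spread. We now make this precise.

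Let $\Ga_k:=\Fa_{t_k}\vee\sigma(J_{t_k})$ and $\Ha_k:=\Fa_{t_k}\vee\sigma(J_{[0,t_k]})$, and set
$$
M_k:=\EE_\pi(F(Y)\mid\Fa_{t_k}),\qquad U_k:=\EE_\pi(F(Y)\mid\Ga_k)-M_k,\qquad F_k:=\EE_\pi(F(Y)\mid\Ha_k).
$$
Then $M_k$ and $F_k$ are martingales, $M_{n+1}=\AC^\flat F$, and $F_0=M_0+U_0$. By lemma~\ref{lem-markov}, $F_k$ is a function of $Y_{[0,t_k]}$.

For a block $[a,b]=[t_k,t_{k+1}]$, put
$$
\Psi_k:=\EE_\pi\big(F_{k+1}-M_k\mid\Fa_b,J_{[a,b]}\big),\qquad D_k:=\EE_\pi\big(F_{k+1}-F_k\mid\Fa_b,J_{[a,b]}\big).
$$
The conditional independence in lemma~\ref{lem-markov} shows that $\Psi_k=U_k+D_k$. It also shows that
\begin{equation}\label{psi}
\Psi_k=\psi(J_a,Y_{[a,b]})\quad\mbox{with}\quad\psi(j,x)=u_j+\delta(j,x),\qquad U_k=u_{J_a},
\end{equation}
for some bounded $\Fa_a$-measurable random functions $u$ and $\delta$. Moreover
$$
\EE_\pi(D_k\mid\Ga_k)=0\qquad\mbox{and}\qquad\EE_\pi(\Psi_k\mid\Ga_{k+1})=U_{k+1}+(M_{k+1}-M_k),
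$$
and the last two terms are orthogonal. Define
$$
\mathsf w_k:=\Vert U_k\Vert^2,\quad\mathsf d_k:=\Vert D_k\Vert^2,\quad\mathsf m_k:=\Vert M_{k+1}-M_k\Vert^2,\quad\mathsf e_k:=\EE_\pi\Var_\pi(\Psi_k\mid\Ga_{k+1}).
$$
Computing $\Vert\Psi_k\Vert^2$ in two ways gives the balance equation
$$
\mathsf w_k+\mathsf d_k=\mathsf w_{k+1}+\mathsf m_k+\mathsf e_k.
$$
Since $\mathsf d_k\leq\Vert F_{k+1}-F_k\Vert^2$, we have $\Vert M_0\Vert^2+\mathsf w_0+\sum_k\mathsf d_k\leq1$. Summing the balance equation, we obtain
\begin{equation}\label{budget}
\sum_k\mathsf d_k\leq1,\qquad\max_k\mathsf w_k\leq1,\qquad\sum_k\mathsf e_k\leq1-\Vert\AC^\flat F\Vert^2.
\end{equation}

\subsection{Fluctuations}

\begin{lem}\label{lem-fluct}
We have $\Vert M_0\Vert^2\asymp\Vert F_0\Vert^2/N$, and $\mathsf m_k\leq C(\mathsf w_k+\mathsf d_k)/N$ for $0\leq k\leq n$. Consequently
\begin{equation}\label{fluct}
\Vert\AC^\flat F\Vert^2\leq\frac CN\Big(1+\sum_{k<n}\mathsf w_k\Big).
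\end{equation}
\end{lem}

\begin{proof}
View $F_0$ as a function on $S$. Then $M_0=\Sigma_0^{-1}\sum_i(H_0F_0)(\xi_0^i)$. Under $\PP$, the terms of this sum are independent and centered. The first assertion follows from (\ref{kappa}) and (\ref{compare}).

Now condition on $\Fa_a$ and put $g(j,x):=H_b(x_b)\psi(j,x)$. By lemma~\ref{lem-markov} and (\ref{kappa}),
$$
\Gamma(g)=\Sigma_a\,\EE_\pi(\Psi_k\mid\Fa_a)=0,\qquad\Gamma(g^2)\leq\frac{C\,\Sigma_a^2}N\,\EE_\pi(\Psi_k^2\mid\Fa_a).
$$
Lemma~\ref{lem-markov} at time $b$ gives $M_{k+1}-M_k=\Sigma_b^{-1}\sum_i\BB_b^i(g)$. By lemma~\ref{lem-shuffle}, $\sum_i\BB^i_b(g)$ is the conditional mean, given $\omega$, of $\sum_ig(\XX^i)$ evaluated at $\omega'$. Hence (\ref{kappa}), (\ref{compare}), Jensen's inequality and lemma~\ref{lem-moments} yield
$$
\EE_\pi\big((M_{k+1}-M_k)^2\mid\Fa_a\big)\leq\frac C{\Sigma_a^2}\,\EE\Big[\Big(\Za_{a,b}\sum_ig(\XX^i)\Big)^2\,\Big|\,\Fa_a\Big]\leq\frac CN\,\EE_\pi(\Psi_k^2\mid\Fa_a).
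$$
This is the second assertion. Summing over $k$ and using (\ref{budget}) gives (\ref{fluct}).
\end{proof}

\subsection{Dissipation by collisions}

Fix $k<n$, condition on $\Fa_a$, and shift time so that the block is $[0,2]$ and its window is $[1,2)$. For a function $g$ of the initial label and the line, let $\Var_i(g)$ be its variance under the backward itinerary started from $i$ at time $2$. For $R\subset[N]$, let $\var_R(u)$ be the variance of $u$ under the uniform law on $R$, taken to be zero if $R$ is empty, and put $\var(u):=\var_{[N]}(u)$. Lemma~\ref{lem-markov}, (\ref{kappa}) and (\ref{compare}) give, conditionally on $\Fa_a$,
\begin{equation}\label{reduction}
\begin{gathered}
\EE_\pi\Var_\pi(g\mid\Ga_{k+1})\geq\frac cN\sum_i\EE\Var_i(g),\qquad\EE_\pi(U_k^2)\leq\kappa\var(u),\\
\EE_\pi(D_k^2)\geq\frac cN\sum_j\EE\big(\delta(j,X)^2\mid X_0=\xi_0^j\big).
\end{gathered}
\end{equation}

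\begin{prop}\label{prop-dissipation}
For $0\leq k<n$ we have $\mathsf e_k\geq c\,\theta_N\mathsf w_k-\mathsf d_k$.
\end{prop}

\begin{proof}
Since $U_k=\Psi_k-D_k$, we have $\EE_\pi\Var_\pi(U_k\mid\Ga_{k+1})\leq2\mathsf e_k+2\mathsf d_k$. By (\ref{reduction}), it is enough to prove that for every initial configuration and every $u$,
\begin{equation}\label{goal}
\sum_i\EE\Var_i(u)\geq c\,N\theta_N\var(u).
\end{equation}

Let $\widetilde u_j$ be the value of $u$ at the initial ancestor of particle $j$ at time $1$. For $s\in[1,2]$, let $W_{ij}(s)$ be the probability that the backward itinerary started from $i$ at time $s$ has label $j$ at time $1-$. This matrix depends only on the system during $[1,s]$. No collision is recorded in $[0,1)$, so
$$
\sum_i\Var_i(u)=\frac12\sum_{j\neq l}\Big(\sum_iW_{ij}(2)W_{il}(2)\Big)(\widetilde u_j-\widetilde u_l)^2.
$$

\emph{Step 1: regeneration.} For each label $j$ that is isolated during $[0,1]$, use the minorization $P_1(\xi_0^j,\cdot)\geq\rho\mu$ to split its transition, with a coin of success probability $\rho$. Let $R$ be the set of isolated labels whose coin succeeds. Let $\Ra$ be generated by $R$ and $(\xi^l_1,\widetilde u_l)_{l\notin R}$. Given $\Ra$, the positions $(\xi_1^j)_{j\in R}$ are independent with law $\mu$, and $\widetilde u_j=u_j$ on $R$. Therefore the array
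$$
C_{jl}:=\EE\Big(\sum_iW_{ij}(2)W_{il}(2)\,\Big|\,\Ra\Big)
$$
is invariant under the permutations of $R$. For $l\notin R$, the average of $(u_j-\widetilde u_l)^2$ over $j\in R$ is at least $\var_R(u)$. So is the average of $(u_j-u_l)^2$ over distinct $j,l\in R$. Since the rows of $W$ sum to one, we get
\begin{equation}\label{step1}
\sum_i\EE(\Var_i(u)\mid\Ra)\geq\frac12\var_R(u)\sum_{j\in R}\sum_{l\neq j}C_{jl}=\frac12\var_R(u)\sum_{j\in R}\EE(\Theta_j(2)\mid\Ra),
\end{equation}
where $\Theta_j(s):=\sum_iW_{ij}(s)(1-W_{ij}(s))$.

\emph{Step 2: the first collision.} A recorded collision replaces some rows of $W$ by their average. By concavity, this does not decrease $\Theta_j$. A selection with victim $i$ replaces row $i$ by another row, and decreases $\Theta_j$ by at most $W_{ij}(1-W_{ij})$. Such selections have total rate at most $v$. Hence $e^{vs}\Theta_j(s)$ is a submartingale.

Suppose that $j$ is isolated during $[1,2]$ and that $T^j<2$. Until the averaging at $T^j$, the $j$-th column of $W$ is the indicator of $j$. If $r\geq2$ particles take part in that collision, then $\Theta_j(T^j)=1-1/r\geq1/2$. Optional stopping at $T^j\wedge2$ gives
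$$
\EE(\Theta_j(2)\mid\Ra)\geq\tfrac12e^{-v}\;\PP\big(j\mbox{ is isolated during }[1,2],\ T^j<2\mid\Ra\big).
$$

\emph{Step 3: counting.} Let $R'$ be the set of labels of $R$ that are isolated during $[1,2]$. Given $(\Ra,R')$, these particles move in the window as independent stationary copies of $X$. Each meets one of the others with probability $\theta_{|R'|}$. By (\ref{theta}),
$$
\sum_{j\in R}\EE(\Theta_j(2)\mid\Ra)\geq\frac{c\,\theta_N}N\,\EE\big(|R'|(|R'|-1)\mid\Ra\big)\geq\frac{c\,\theta_N}N\,e^{-4v}\,|R|(|R|-1).
$$
Finally, $|R|(|R|-1)\var_R(u)\geq\frac14\sum_{j,l\in R}(u_j-u_l)^2$, and two given labels both belong to $R$ with probability at least $\rho^2e^{-4v}$. The last sum thus has expectation at least $cN^2\var(u)$. Taking expectations in (\ref{step1}) proves (\ref{goal}).
\end{proof}

\begin{proof}[Proof of the upper bounds in theorem~\ref{theo-1}]
By (\ref{budget}), $\sum_{k<n}\mathsf w_k\leq t$. By proposition~\ref{prop-dissipation} and (\ref{budget}),
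$$
\sum_{k<n}\mathsf w_k\leq C\tau_N\sum_k(\mathsf e_k+\mathsf d_k)\leq C\tau_N
$$
when $\tau_N$ is finite. Now (\ref{main-upper}) follows from (\ref{fluct}) and (\ref{variational}). The estimates (\ref{budget}) and (\ref{fluct}) also hold when no collision is recorded, and they then give $\lambda(\KK_t)\leq Ct/N$.
\end{proof}

\subsection{Rare collisions}\label{sec-rare}

When collisions are rare, the error term $\mathsf d_k$ in proposition~\ref{prop-dissipation} is too large to give a gap. Under $(H_c)$ it can be multiplied by the collision probability.

\begin{prop}\label{prop-rare}
Assume $(H_c)$. There is $c_0=c_0(\rho,v)>0$ such that, if $N\theta_2\leq c_0$, then $\mathsf e_k\geq c\,N\theta_2\,(\mathsf w_k-C\mathsf d_k)$ for $0\leq k<n$.
\end{prop}

\begin{proof}
We keep the conventions of (\ref{reduction}). Call a path $x$ on $[0,2]$ \emph{typical} if $h(x_{1+\cdot})\leq8\rho^{-5}\theta_2$.

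Fix $j\neq l$, and let $X,X'$ be independent copies of the reference process started from $\xi_0^j,\xi_0^l$. Let $T$ be their first meeting time in $[1,2)$, with $T=2$ if there is none. Let $\widetilde X,\widetilde X'$ be obtained by exchanging their futures at $T$ when $T<2$. This map is an involution, and it preserves the law of the pair by the strong Markov property. Let $\chi$ be the indicator of the event that $T<2$ and that all four paths are typical.

By $(H_0)$ we have $\PP(T<2)\geq\rho^2\theta_2$. By $(H_0)$ and $(H_c)$, the probability that $T<2$ and that a given one of the four paths is not typical is at most
$$
\rho^{-2}\,\EE\big(h(X^1)\,1_{h(X^1)>8\rho^{-5}\theta_2}\big)\leq\rho^2\theta_2/8.
$$
Thus $\EE(\chi)\geq\rho^2\theta_2/2$. The definition of typical paths also gives $\EE(\chi\mid X)\leq C\theta_2$ and $\EE(\chi\mid\widetilde X')\leq C\theta_2$. With $\psi$ as in (\ref{psi}), it follows that
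\begin{equation}\label{pair}
\EE\Big[\chi\,\big(\psi(j,X)-\psi(l,\widetilde X')\big)^2\Big]\geq c\,\theta_2(u_j-u_l)^2-C\theta_2\,\EE\big[\delta(j,X)^2+\delta(l,X')^2\big].
\end{equation}

In the particle system, the labels $j$ and $l$ are both isolated during $[0,2]$ with probability at least $e^{-8v}$. On this event their trajectories form such a pair $(X,X')$, independent of the clocks and of the other trees. By lemma~\ref{lem-lines}, the conditional mean number of potential lines is at most $CN$. If $\chi=1$, each line with another root meets $X$ or $X'$ in the window with conditional probability at most $C\theta_2$. So, for $c_0$ small enough, with conditional probability at least $1/2$ no third particle meets $j$ or $l$ in the window.

When all this occurs, $(T,X_T)$ is the only recorded collision on these two trajectories. The backward itinerary from $j$ then gives $(j,X)$ or $(l,\widetilde X')$ with equal probabilities, and
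$$
\Var_j(\psi)=\tfrac14\big(\psi(j,X)-\psi(l,\widetilde X')\big)^2.
$$
For fixed $j$, these events are disjoint for different $l$. Hence $\sum_j\EE\Var_j(\psi)$ is at least $c$ times the sum over $j\neq l$ of the left hand side of (\ref{pair}). We conclude by (\ref{reduction}) and by integrating over $\Fa_a$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{theo-3}]
The Paley-Zygmund inequality gives $\PP(h(X^1)\geq\theta_2/2)\geq\rho/4$. With (\ref{theta}), this yields $\theta_N\asymp1\wedge N\theta_2$, which is the first assertion.

If $N\theta_2>c_0$, then $\tau_N\leq C$, and (\ref{main-gap}) follows from (\ref{main-upper}) for $N$ large enough. Otherwise, put $y:=\Vert\AC^\flat F\Vert^2$. By (\ref{fluct}), proposition~\ref{prop-rare} and (\ref{budget}),
$$
y\leq\frac{C_1}N+\frac{C_1}{N^2\theta_2}\,(1-y)
$$
for some $C_1=C_1(\rho,v)$. For $N\geq2C_1$ we get $(1-y)(1+C_1\tau_2/N^2)\geq1/2$. By (\ref{variational}), this proves (\ref{main-gap}).
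\end{proof}

\section{Lower bounds}

In this section we assume $(H_0)$ and $(H_-)$. We will use the following remark. Suppose that no clock with victim $i$ rings during $[a,s]$, where $s\geq a+1$. Given the clocks, particle $i$ then moves freely, and so
\begin{equation}\label{killing}
\EE\big(V_s(\xi^i_s)\mid\Fa_a,\mbox{clocks}\big)\geq\rho\,\mu(V_s)\geq\rho^2.
\end{equation}

\subsection{Clean particles}

Close relatives may collide often even when $\theta_N$ is small, since they are born at the same point. The next definition ignores these collisions.

\begin{defi}
For $1\leq k\leq n$, a particle at time $t_k$ is exposed if the family of its ancestor at time $(t_k-4)\vee0$ meets another family during $[t_{k-1},t_k]$. A particle at time $s$ is clean if none of its ancestors at the times $t_k\leq s$, $1\leq k\leq n$, is exposed. Each particle counts as one of its own ancestors.
\end{defi}

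\begin{lem}\label{lem-clean}
Every itinerary on $[0,t_k]$, $k\leq n$, that ends at a clean particle starts from the initial ancestor of this particle. Moreover
\begin{equation}\label{exposure}
\pi(I_{t_1}\mbox{ is exposed})\leq C\theta_N,\qquad\pi\big(I_{t_k}\mbox{ is exposed}\mid\Fa_{t_{k-2}},I_{t_{k-2}}\big)\leq C\theta_N\quad(2\leq k\leq n).
\end{equation}
\end{lem}

\begin{proof}
Let $\mathfrak f_l$ be the family of the ancestor of the clean particle at time $(t_l-4)\vee0$, for $1\leq l\leq k$. At time $t_k$ the itinerary is in $\mathfrak f_k$. An itinerary can enter or leave a family only when this family meets another one. So if it is in $\mathfrak f_l$ at time $t_l$, it is also in $\mathfrak f_l$ at time $t_{l-1}$. For $l\geq2$ we have $\mathfrak f_l\subset\mathfrak f_{l-1}$. By downward induction, the itinerary is in $\mathfrak f_1$ at time $0$, which is the first assertion.

Let $a=t_{k-2}$. By lemma~\ref{lem-markov}, (\ref{kappa}), (\ref{compare}) and lemma~\ref{lem-lines},
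$$
\pi(I_a=r,\ I_{t_k}\mbox{ is exposed}\mid\Fa_a)\leq\frac CN\,\EE(\ell_r1_{\Ca_r}\mid\Fa_a)\leq\frac{C\theta_N}N\,\EE(\ell_r^2\,\overline\ell)\leq C\theta_N\,p_a^r.
$$
The case $k=1$ follows in the same way from the last assertion of lemma~\ref{lem-lines}.
\end{proof}

\subsection{The exact order of the rates}\label{sec-exact}

By (\ref{kappa}) and $(H_-)$, the number $\QQ_t(x_0\in A)$ lies in $[c,1-c]$. The centered function
\begin{equation}\label{test}
F(x):=1_A(x_0)-\QQ_t(x_0\in A)
\end{equation}
therefore satisfies $c\leq|F|\leq1$.

\begin{proof}[Proof of the lower bounds in theorem~\ref{theo-1}]
In this proof we index martingales by real times. Let $M_s:=\EE_\pi(F(Y)\mid\Fa_s)$ and $y:=\EE_\pi(M_t^2)$. By (\ref{variational}), $\lambda(\KK^\flat_t)\geq y$. By lemma~\ref{lem-fluct},
\begin{equation}\label{initial}
y\geq\EE_\pi(M_0^2)\geq c/N.
\end{equation}

Let $k\geq1$ with $t_k+1\leq t$. No collision is recorded in $[t_k,t_k+1)$. On this interval, $M_s$ is thus the martingale of section~\ref{sec-selected} for the marks $G^i_{t_k}=\BB^i_{t_k}(F)$. By lemma~\ref{lem-clean}, $|G_s^i|\geq c$ whenever $i$ is clean.

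Put $f_j:=p^j(G^j-M)$, so that $\sum_jf_j=0$. By (\ref{jump}), the selections contribute to the predictable quadratic variation of $M$ at a rate at least
$$
\frac1{2N}\sum_{i,j}V_s(\xi^i)(f_j-f_i)^2\geq\frac12\,m(\xi_s)(V_s)\sum_jf_j^2\geq\frac{m(\xi_s)(V_s)}{2\kappa N}\Big(\sum_jp^j(G^j)^2-M^2\Big).
$$
By (\ref{compare}) and (\ref{killing}), $\EE_\pi(m(\xi_s)(V_s))\geq c$. By (\ref{exposure}), the mean total weight of the particles that are not clean is at most $Ck\theta_N$. Also $\EE_\pi(M_s^2)\leq y$. The mean quadratic variation of $M$ on $[t_k,t_k+1)$ is therefore at least
$$
\frac cN\,\big(1-C_2k\theta_N-C_2y\big)
$$
for some $C_2=C_2(\rho,v)$.

If $y\geq1/(4C_2)$, there is nothing more to prove. Otherwise, sum over the $k\geq1$ such that $2k+1\leq t$ and $k\leq\tau_N/(4C_2)$. Together with (\ref{initial}), this gives $y\geq c\,(t\wedge\tau_N)/N$.

For $\KK_t$ we use $I$ instead of $J$. Every mark is then a value of $F$, so the term $k\theta_N$ is absent, and we obtain $y\geq c\,(1\wedge (t/N))$.
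\end{proof}

\subsection{Fixation in the presence of collisions}\label{sec-fixation}

An arbitrary rule may use a single exceptional itinerary. To exclude this, we show that at some time \emph{all} the particles are clean descendants of one initial particle. We use the functions
$$
\varphi(q):=q\sqrt{1-q}\qquad\mbox{and}\qquad\overline\varphi(q):=\frac q{\sqrt{1-q}}.
$$
On $[0,1)$ they satisfy
\begin{equation}\label{phi}
\varphi(q)\leq q\leq\overline\varphi(q)\qquad\mbox{and}\qquad-\varphi''(q)=\frac{4-3q}{4(1-q)^{3/2}}\geq\frac1{4(1-q)^{3/2}}.
\end{equation}
By (\ref{kappa}), a set $R\neq[N]$ of particles with total weight $q$ has
\begin{equation}\label{phi-count}
\overline\varphi(q)\asymp\frac{|R|}{\sqrt{N(N-|R|)}}.
\end{equation}

\begin{lem}\label{lem-drift}
Let $[a,b]=[t_k,t_{k+1}]$ with $k<n$, and let $R\neq[N]$ be an $\Fa_a$-measurable set of particles at time $a$. Let $q_s$ be the total weight of the set $R_s$ of their descendants at time $s$. Then
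$$
\EE_\pi(\varphi(q_b)\mid\Fa_a)\leq\varphi(q_a)-\frac cN\,\overline\varphi(q_a).
$$
\end{lem}

\begin{proof}
The process $q_s$ is the martingale of section~\ref{sec-selected} for the marks $1_R$. It is absorbed at $1$, and it never visits $(1-1/(\kappa N),1)$. On this interval we may replace $\varphi$ by its chord, which makes it concave and Lipschitz. By It\^o's formula for convex functions~\cite[chapter IV]{protter}, $\varphi(q_s)$ is a martingale minus an increasing process, whose jumps are
$$
\varphi(q_{s-})+\varphi'(q_{s-})\Delta q_s-\varphi(q_s).
$$

At a selection $(i,j)$ with $i\notin R_{s-}$ and $j\in R_{s-}$, formula (\ref{jump}) gives $\Delta q_s\geq1/(2\kappa N)$. By (\ref{phi}), the above jump is then at least $cN^{-2}(1-q_{s-})^{-3/2}$. Using the intensity in (\ref{jump}) and then (\ref{compare}), we obtain
$$
\varphi(q_a)-\EE_\pi(\varphi(q_b)\mid\Fa_a)\geq\frac c{N^3}\int_{a+1}^b\EE\Big[\sum_{i\notin R_s,\,j\in R_s}V_s(\xi^i_s)\,(1-q_s)^{-3/2}\,\Big|\,\Fa_a\Big]\,ds.
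$$

Fix $i\notin R$ and $j\in R$. Let $E$ be the event that no clock with victim $i$ or $j$ rings in the block. Then $\PP(E)\geq e^{-4v}$, and on $E$ we have $i\notin R_s$ and $j\in R_s$ throughout. Moreover $1-q_s\leq\kappa\Lambda/N$, where $\Lambda:=\sum_{r\notin R}\ell_r$ is a function of the clocks. By lemma~\ref{lem-lines}, $\EE(\Lambda\mid\Fa_a,E)\leq C(N-|R|)$. By (\ref{killing}) and Jensen's inequality, the pair $(i,j)$ contributes at least $c\,(N/(N-|R|))^{3/2}$ to the expectation. There are $|R|(N-|R|)$ such pairs, and we conclude by (\ref{phi-count}).
\end{proof}

For $r\in[N]$ and $0\leq k\leq n$, let $R^r_k$ be the set of clean particles at time $t_k$ with initial ancestor $r$, and let $q^r_k$ be its total weight. Let $\widetilde q^{\,r}_{k+1}\geq q^r_{k+1}$ be the total weight at time $t_{k+1}$ of all the descendants of $R^r_k$, exposed or not.

\begin{lem}\label{lem-cost}
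For $1\leq k<n$, on the event $R^r_{k-1}\neq[N]$ we have
$$
\EE_\pi\Big(\big[\varphi(q^r_{k+1})-\varphi(\widetilde q^{\,r}_{k+1})\big]_+\,\Big|\,\Fa_{t_{k-1}}\Big)\leq C\theta_N\,\overline\varphi(q^r_{k-1}).
$$
\end{lem}

\begin{proof}
Write $a=t_{k-1}$, $R=R^r_{k-1}$, $q=q^r_{k+1}$ and $\widetilde q=\widetilde q^{\,r}_{k+1}$. By (\ref{compare}) we may work under $\PP$. Only the event $q<\widetilde q$ matters, and on it
$$
\varphi(q)-\varphi(\widetilde q)\leq\sqrt{1-q}-\sqrt{1-\widetilde q}\leq\frac{\widetilde q-q}{\sqrt{1-q}}.
$$
The particles counted in $\widetilde q-q$ are exposed and descend from $R$. Hence $\widetilde q-q\leq\kappa N^{-1}\sum_{l\in R}\ell_l1_{\Ca_l}$.

Let $B$ be the number of labels outside $R$ that are the victim of no clock ring during $[a,a+4]$. None of them belongs to $R^r_{k+1}$. Since also $q<1$, we get $1-q\geq(1\vee B)/(\kappa N)$. The variable $B$ is binomial with $N-|R|$ trials and success probability at least $e^{-4v}$, so $\EE(1/(1\vee B))\leq C/(N-|R|)$.

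Now $B$ is a function of the clocks. By lemma~\ref{lem-lines} and the Cauchy-Schwarz inequality, the expectation in the statement is at most
$$
\frac{C\theta_N}{\sqrt N}\sum_{l\in R}\EE\big(\ell_l^2\,\overline\ell\,(1\vee B)^{-1/2}\mid\Fa_a\big)\leq C\theta_N\,\frac{|R|}{\sqrt{N(N-|R|)}}.
$$
We conclude by (\ref{phi-count}).
\end{proof}

The same function $\overline\varphi$ appears in both lemmas, with the factors $1/N$ and $\theta_N$. This is the origin of the threshold $N\asymp\tau_N$.

\begin{proof}[Proof of theorem~\ref{theo-2}]
Let $k_\star$ be the first $k\leq n$ such that $R^r_k=[N]$ for some $r$, with $k_\star=\infty$ if there is none. By lemma~\ref{lem-clean}, on $\{k_\star\leq n\}$ all the itineraries on $[0,t]$ start from the same label. We first show that
\begin{equation}\label{fixation}
\pi(k_\star>n)\leq C\varepsilon.
\end{equation}
We may assume that $n\geq2$ and that $N\theta_N$ is below a small constant, since otherwise (\ref{fixation}) is trivial. Set
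$$
\alpha_k:=\EE_\pi\Big[1_{k_\star>k}\sum_r\varphi(q^r_k)\Big],\qquad\beta_k:=\EE_\pi\Big[1_{k_\star>k}\sum_rq^r_k\Big],\qquad\gamma_k:=\EE_\pi\Big[1_{k_\star>k}\sum_r\overline\varphi(q^r_k)\Big].
$$
Then $\alpha_k\leq\beta_k\leq\gamma_k$, and $\gamma_0\leq\sqrt{2\kappa}$ by (\ref{kappa}). By lemma~\ref{lem-markov},
$$
\beta_k=\pi(k_\star>k,\ I_{t_k}\mbox{ is clean}),
$$
so $\beta_k$ is non increasing and at most $1$. Lemmas~\ref{lem-drift} and~\ref{lem-cost} give constants $c_3\leq1$ and $C_3$ such that, for $1\leq k<n$,
$$
\alpha_{k+1}\leq\alpha_k-\frac{c_3}N\gamma_k+C_3\theta_N\gamma_{k-1}\leq\Big(1-\frac{c_3}{2N}\Big)\alpha_k-\frac{c_3}{2N}\gamma_k+C_3\theta_N\gamma_{k-1}.
$$
Let $\zeta:=1+c_3/(4N)$, so that $\zeta^2\leq2$, and assume $N\theta_N\leq c_3/(8C_3)$. Multiplying by $\zeta^{k+1}$ gives
$$
\zeta^{k+1}\alpha_{k+1}\leq\zeta^k\alpha_k-\frac{c_3}{2N}\,\zeta^k\gamma_k+\frac{c_3}{4N}\,\zeta^{k-1}\gamma_{k-1}.
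$$
Summing over $1\leq k<n$, we obtain
\begin{equation}\label{sum}
\sum_{k<n}\zeta^k\beta_k\leq\sum_{k<n}\zeta^k\gamma_k\leq CN.
\end{equation}
By monotonicity, $\beta_n(\zeta^n-1)\leq CN(\zeta-1)\leq C$. Hence $\beta_n\leq C\zeta^{-n}\leq Ce^{-ct/N}$.

If $k_\star>n$ and $I_{t_n}$ is not clean, consider the first $k$ for which $I_{t_k}$ is exposed. When $k\geq2$, the particle $I_{t_{k-2}}$ is clean and $k_\star>k-2$. By (\ref{exposure}) and (\ref{sum}),
$$
\pi(k_\star>n)\leq\beta_n+C\theta_N\Big(1+\sum_{k\leq n-2}\beta_k\Big)\leq Ce^{-ct/N}+CN\theta_N.
$$
This is (\ref{fixation}).

The event that all the itineraries start from the same label is symmetric in the sense of section~\ref{sec-exchange}. By proposition~\ref{prop-duality} with $F=1$, it has the same probability under $\pi$ as in the frozen system with $x\sim\QQ_t$. In the frozen system the constant label $1$ is an itinerary, so the common label is $1$. This proves the first assertion.

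Let $K$ be a rewiring sampler, $x\sim\QQ_t$ and $x'\sim K(x,\cdot)$. We have shown that $x'_0\neq x_0$ with probability at most $C\varepsilon$. For the function (\ref{test}), invariance gives
$$
\QQ_t(F(F-KF))=\tfrac12\,\EE\big((F(x)-F(x'))^2\big)\leq C\varepsilon.
$$
Since $\QQ_t(F^2)\geq c$, we get $\gap(K)\leq C\varepsilon$.

Finally, replacing $A$ by its complement if necessary, assume that $\QQ_t(x_0\in A)\leq1/2$, and let $\nu:=\QQ_t(\,\cdot\mid x_0\in A)$. By invariance, $\nu K^l\leq C\,\QQ_t$ for all $l\geq0$. So each step changes the initial point with probability at most $C\varepsilon$, and $\nu K^k(x_0\in A)\geq1-Ck\varepsilon$.
\end{proof}

\section*{Appendix}

\subsection*{Proof of lemma~\ref{lem-moments}}

For $s\in[a,b]$, let $g_s(j,x):=\EE(Z_{s,b}(X)g(j,X)\mid X_{[a,s]}=x)$. Along the reference process, $g_s$ has drift $V_sg_s$. Let $g^i$ be the value of $g_s$ on the initial label and the ancestral line of particle $i$ at time $s$. Write
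$$
V^i:=V_s(\xi^i_s),\qquad\overline V:=m(\xi_s)(V_s),\qquad G:=\sum_ig^i,\qquad O:=\sum_{i\neq j}g^ig^j.
$$
The drift of $G$ is $\sum_iV^ig^i+N^{-1}\sum_{i,j}V^i(g^j-g^i)=\overline VG$. So $\Za_{a,s}G$ is a martingale, which is the first assertion.

The particles are independent between selections, so the drift of $O$ is
$$
2\sum_iV^ig^i(G-g^i)+\frac2N\sum_{i,j}V^i(g^j-g^i)(G-g^i)=2\overline VG^2-\frac2N\,G\sum_iV^ig^i.
$$
The drift of $\Za_{a,s}^2O$ is therefore
$$
\Za_{a,s}^2\Big(2\overline V\sum_i(g^i)^2-\frac2N\,G\sum_iV^ig^i\Big)\leq4v\,\Za_{a,s}\sum_i(g^i)^2.
$$
By the first assertion and Jensen's inequality, $\EE\big(\Za_{a,s}\sum_i(g^i)^2\big)\leq\Gamma(g^2)$ for every $s$. If $\Gamma(g)=0$, then $G=0$ and $O\leq0$ at time $a$. Hence $\EE(\Za_{a,b}^2O)\leq4v(b-a)\Gamma(g^2)$ at time $b$. The second assertion follows from $G^2=O+\sum_i(g^i)^2$.\qed

\subsection*{Proof of proposition~\ref{prop-duality}}

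For a list $e=(s_k,i_k,j_k)_k$ of selections with increasing times, let $R_e$ be the law of $N$ independent copies of $X$ on which exactly these selections are imposed. In the particle system, particle $i$ is a victim at total rate $(1-1/N)V_s(\xi^i_s)$. Therefore $\Za_{0,t}\PP$ is the measure
$$
\mathcal W(de,d\xi):=\exp\Big[-\sum_i\int_0^tV_s(\xi^i_s)\,ds\Big]\;\prod_k\Big(\frac{V_{s_k}(\xi^{i_k}_{s_k-})}N\,ds_k\Big)\,R_e(d\xi).
$$
In the frozen system, each particle $i\neq1$ is a victim at total rate $V_s(\xi_s^i)$, and $\mathsf z_t\QQ_t$ provides the factor $Z_{0,t}(\xi^1)$. After multiplication by $\mathsf z_t$, the identity to be proved reads
$$
\frac1N\sum_{l}\int\Phi\;F(\mbox{ancestral line of }l)\;d\mathcal W=\int1_{\{i_k\neq1\ \mbox{\scriptsize for all}\ k\}}\;2^{\#\{k\,:\,j_k=1\}}\;\Phi\;F(\xi^1)\;d\mathcal W.
$$

Given $(e,l)$, first transpose the label $1$ with the initial ancestor of $l$. Then go forward in time, and exchange the victim and the parent at each selection where the ancestral itinerary of $l$ passes from the parent to the victim. The selected line now has label $1$ throughout, and $1$ is never a victim in the resulting list $e'$.

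This relabeling maps $R_e$ to $R_{e'}$, by the Markov property at the times $s_k$. It preserves $\Phi$ and the density in $\mathcal W$. The pair $(e,l)$ is recovered from $e'$, the initial label, and the subset of $\{k:j'_k=1\}$ at which exchanges were made. All such choices occur. Each $e'$ thus has $N\,2^{\#\{k\,:\,j'_k=1\}}$ preimages, which proves the identity.\qed

\subsection*{Proof of (\ref{trace})}

Here $\mu$ is uniform, and $X^1-X^2$ is the same walk run at double speed. Let $\mathcal T:=\int_0^1\Tr(P_{2s})\,ds$. Two copies started from the same point spend a mean time $\mathcal T/|S|$ together during a unit interval. Two stationary copies spend a mean time $u/|S|$ together during $[0,u)$. The strong Markov property at their first meeting, used with $u=1$ and $u=2$, gives
$$
1\leq\theta_2\,\mathcal T\leq2.
$$
Since $\int_0^1e^{-2\beta s}ds\asymp1/(1+\beta)$ for $\beta\geq0$, this proves (\ref{trace}).

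To check $(H_c)$, note that $\EE(h(X^1)^2)$ is the probability that $X^1$ meets both $X^2$ and $X^3$ in $[0,1)$. At the first meeting time of $X^1$ and $X^2$, the position of $X^3$ is uniform and independent of these two paths. By translation invariance, $X^3$ meets $X^1$ during the following unit interval with probability $\theta_2$. Adding the case in which $X^3$ is met first gives $\EE(h(X^1)^2)\leq2\theta_2^2$.\qed

\end{document}
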